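# The Exact Simple Regret of Non-Adaptive Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider maximizing a function in a reproducing kernel Hilbert space (RKHS) from noisy evaluations whose locations do not depend on the observed values. The Maximum Variance Reduction (MVR) algorithm of Vakili et al. (2021) works in this way and is optimal up to logarithmic factors. We determine how much further such algorithms can go, including the leading constant. To every continuous kernel we attach an effective number of arms $D_\epsilon$. We prove that, to first order, simple regret $\epsilon$ requires $2R^2\epsilon^{-2}D_\epsilon\log D_\epsilon$ evaluations, where $R^2$ is the noise variance. Under a regularity condition, this many also suffice, even with light-tailed noise. For the Matérn and squared exponential kernels, we verify the condition, compute $D_\epsilon$ to first order, and show that points selected by MVR attain the bound.

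## 1 Introduction

In a Gaussian process (GP) bandit, a learner evaluates an unknown function $f$ at $N$ points, with noise, and then recommends a point. The amount by which this point falls short of the maximum is the *simple regret*. The function is assumed to have bounded norm in the RKHS of a known kernel.

Vakili et al. (2021) proved that MVR, which always evaluates a point of largest posterior variance, has simple regret $\tilde O(\sqrt{\gamma_N/N})$. Here $\gamma_N$ is the maximal information gain. Their analysis rests on the fact that MVR is *non-adaptive*: its evaluation points do not depend on the observations. This gives narrow confidence intervals, and it allows all evaluations to run in parallel.

Their upper bounds exceed the known lower bounds by powers of a logarithm. Those lower bounds also cover adaptive algorithms, so they do not tell us how much of the gap is caused by non-adaptivity and how much by the analysis. We answer this by finding the first-order asymptotics of the best regret that a fixed set of evaluation points can guarantee.

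### 1.1 Main Results

We first define $D_\epsilon$ through a game in which one player chooses where to sample and the other hides a peak of height $\epsilon$. Set
$$T(\epsilon)=\frac{2R^2D_\epsilon\log D_\epsilon}{\epsilon^2}.\tag{1}$$
For every continuous kernel with an infinite-dimensional RKHS, a fixed design with slightly fewer than $T(\epsilon)$ points has regret nearly $\epsilon$ on some function, with probability tending to one (Theorem 1). A randomized design fails in the same way with probability bounded away from zero.

We then match this bound under a regularity condition (Theorem 2 and Corollary 1). The usual analysis pays one confidence half-width at the maximizer and another at the recommended point. We give a recommendation rule that pays only one.

Finally, we find the exact asymptotics of the posterior variance of MVR for the Matérn and squared exponential (SE) kernels (Theorem 3). It follows that MVR selects asymptotically optimal points, and we obtain explicit sample complexities for every smoothness and dimension (Corollary 2). For example, on $[0,1]$ with RKHS norm at most $B$, they are asymptotic to
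$$\frac{8R^2B^2}{l}\,\frac{\log(1/\epsilon)}{\epsilon^4}\quad\text{for }k(x,x')=e^{-|x-x'|/l},\qquad 4R^2\,\frac{\log(1/\epsilon)}{\epsilon^2}\quad\text{for the SE kernel}.$$

### 1.2 Literature Review

Srinivas et al. (2010) introduced regret bounds in terms of $\gamma_N$. Vakili et al. (2021) obtained the $\tilde O(\sqrt{\gamma_N/N})$ bound for MVR, and Iwazaki and Takeno (2025) improved its dependence on the noise level and the RKHS norm. Janz, Akhavan and Tsybakov (2026) determined $\gamma_N$ up to constants for the Matérn and SE kernels. Theorem 3 also supplies the Matérn constant.

Scarlett et al. (2017) and Cai and Scarlett (2021) proved lower bounds for these two kernels, and Iwazaki (2026) improved the SE bound on the sphere. Closest to our lower bound is the work of Ma and Scarlett (2026), who bound cumulative regret from below for general continuous kernels. For linear bandits with an unrestricted parameter, Maiti, Xu and Jamieson (2026) characterize the fixed-design sample complexity up to constants by a Gaussian width. We compare with both in §3.2.

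Our approach owes much to the theory of exact constants for estimation in the uniform norm (Korostelev, 1993; Donoho, 1994a; Tsybakov, 1998). That theory reduces estimation to deterministic recovery at a noise level inflated by the square root of a logarithm. The Matérn peak used below is its familiar Sobolev extremal function. Those results concern particular smoothness classes under a prescribed observation scheme. Here the kernel is general, the design is optimized, and the loss is simple regret.

### 1.3 Organization

§2 gives the setting and defines $D_\epsilon$. The lower bound is in §3 and the upper bound in §4. MVR is analyzed in §5, and §6 discusses limitations. The appendices contain the proofs.

## 2 Problem Formulation and Preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $k$ be a nonzero continuous positive semidefinite kernel with RKHS $H_k$. Write $\phi_x=k(\cdot,x)$, so that $f(x)=\langle f,\phi_x\rangle$. An unmarked norm is the RKHS norm for functions and the Euclidean norm for vectors. We write $a\sim b$ when $a/b\to1$.

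A *non-adaptive algorithm* chooses $X_N=(x_1,\dots,x_N)$, possibly at random, and then observes $Y_N=f(X_N)+E_N$, where $E_N=(e_1,\dots,e_N)$ is independent of $X_N$. It recommends $\hat x$ by any measurable rule, which may be randomized. Its simple regret is
$$r_N=\max_{x\in\mathcal X}f(x)-f(\hat x).$$
The design is *fixed* if $X_N$ is deterministic.

### 2.1 Gaussian Processes

For a regularization parameter $\lambda>0$, the posterior variance is
$$\sigma_n^2(x)=k(x,x)-k(x,X_n)^\top\big(k(X_n,X_n)+\lambda^2I\big)^{-1}k(x,X_n).$$
Let $s_n=\max_x\sigma_n^2(x)$. MVR chooses $x_{n+1}$ to attain this maximum. The maximal information gain is $\gamma_N=\frac12\sup_{X_N}\log\det(I+\lambda^{-2}k(X_N,X_N))$.

The SE kernel is $\exp(-\|x-x'\|^2/2l^2)$. The Matérn-$\nu$ kernel is $\int S(w)e^{2\pi i w\cdot(x-x')}dw$, where (Rasmussen and Williams, 2006)
$$S(w)=c_0\Big(\frac{\nu}{2\pi^2l^2}+\|w\|^2\Big)^{-\nu-d/2},\qquad c_0=\frac{\Gamma(\nu+d/2)}{\pi^{d/2}\Gamma(\nu)}\Big(\frac{\nu}{2\pi^2l^2}\Big)^{\nu}.$$
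With $V_d$ the volume of the Euclidean unit ball, put
$$\alpha=\frac{d}{2\nu+d},\qquad c=V_d\,c_0^{\alpha}\,\frac{\pi\alpha}{\sin\pi\alpha}.\tag{2}$$

### 2.2 Regularity Assumptions on $f$ and Noise

The kernel and the constants $B,R,h_0>0$ are fixed in all asymptotic statements.

**Assumption 1.** $\|f\|\le B$.

**Assumption 2.** The noise terms are independent, and $\mathbb E e^{he_n}\le e^{h^2R^2/2}$ for $|h|\le h_0$.

Assumption 2 covers the sub-Gaussian and light-tailed classes of Vakili et al. (2021). Our lower bounds use $\mathcal N(0,R^2)$ noise, which satisfies it.

### 2.3 The Effective Number of Arms

For $0<\epsilon\le B\max_x\|\phi_x\|$, define
$$\mathcal G_\epsilon=\{g\in H_k:\|g\|\le B/\epsilon,\ \|g\|_\infty\le1\},\qquad \mathcal P_\epsilon=\{g\in\mathcal G_\epsilon:\max_x g(x)=1\}.$$
Thus $\epsilon\mathcal P_\epsilon$ consists of admissible functions with a peak of height $\epsilon$.

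**Definition 1.** For a probability measure $\rho$ on $\mathcal X$, let
$$D_\epsilon(\rho)=\Big(\min_{g\in\mathcal P_\epsilon}\int g^2\,d\rho\Big)^{-1},\qquad D_\epsilon=\min_\rho D_\epsilon(\rho).$$
We write $D_\epsilon(X_N)$ when $\rho$ is the empirical measure of $X_N$.

The number $D_\epsilon$ is finite and nonincreasing in $\epsilon$. It tends to infinity as $\epsilon\to0$ if $H_k$ is infinite-dimensional (Appendix A). For the identity kernel on $K$ points, $D_\epsilon=K$.

## 3 A Lower Bound for Non-Adaptive Algorithms

### 3.1 The Bound for General Kernels

**Theorem 1.** Let the noise be $\mathcal N(0,R^2)$, let $\eta\in(0,1)$, and suppose $1\le N\le(1-\eta)^3T(\epsilon)$. For every non-adaptive algorithm,
$$\sup_{\|f\|\le B}\Pr\big[r_N\ge(1-\eta)\epsilon\big]\ \ge\ \eta-3D_\epsilon^{-\eta^2}.$$
If the design is fixed, the right-hand side can be replaced by $1-3\eta^{-1}D_\epsilon^{-\eta^2}$.

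The minimax theorem gives a random peak $g$ with $\mathbb E g(x)^2\le1/D_\epsilon$ at every $x$. This inequality limits the signal that any design collects. It also shows that a blind guess finds the peak with probability $O(1/D_\epsilon)$. A change of measure combines the two facts. The proof is in Appendix A.

### 3.2 Comparison with the Existing Lower Bounds

Ma and Scarlett (2026) also use a random function with small pointwise second moments and compare it with pure noise. They construct it from a regularized D-optimal design and apply Pinsker's inequality. Their argument covers adaptive algorithms and gives no factor $\log D_\epsilon$. We use the optimal strategy in Definition 1 together with a higher moment of the likelihood ratio, which gives both the logarithm and the constant.

The results of Maiti et al. (2026) give an $\Omega(n\log n/\epsilon^2)$ bound for fixed designs in dimension $n$. Their hard instances are drawn from a Gaussian prior and need not lie in a given RKHS ball. Theorem 1 respects the norm constraint and also covers randomized designs.

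## 4 Confidence Intervals and a Matching Upper Bound

For $\psi\in H_k$, let $|\psi|_\epsilon=\sup_{g\in\mathcal G_\epsilon}\langle\psi,g\rangle$. In particular, $|\phi_x|_\epsilon\le1$. The following proposition turns a design into confidence intervals. Its first part uses the standard duality of optimal recovery (Donoho, 1994b).

**Proposition 1.** Suppose $D_\epsilon(X_N)<\infty$, and put $\beta=\epsilon\sqrt{N/D_\epsilon(X_N)}$ and $L=\beta^2/(2R^2)$. For $\psi\in H_k$, let $a=a(\psi)\in\mathbb R^N$ minimize $B\|b\|+\beta\|a\|$, where $b=\psi-\sum_ia_i\phi_{x_i}$. Then
$$B\|b\|+\beta\|a\|\le\epsilon|\psi|_\epsilon.\tag{3}$$
If Assumption 2 holds and $\epsilon\le R^2h_0$, then $a^\top E_N=\beta\|a\|W$ for a random variable $W$ with
$$\mathbb E e^{\pm2LW}\le e^L.\tag{4}$$

Consequently, $a(\phi_x)^\top Y_N$ is within $\epsilon$ of $f(x)$ with probability at least $1-2e^{-L}$. The proof is in Appendix B.

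To handle all $x$ at once, we use a covering condition at the scale of the peaks.

**Assumption 3.** The space $H_k$ is infinite-dimensional. There are a constant $\kappa$ and numbers $M_\epsilon\ge D_\epsilon$ such that, for all small $\epsilon$:

1. $D_{\epsilon/2}\le\kappa D_\epsilon$.
2. For each $t\in(0,1]$, the domain has a $t$-net of size at most $M_\epsilon t^{-\kappa}$ in the pseudometric $|\phi_x-\phi_{x'}|_\epsilon$.

### 4.1 The Shortlist Algorithm

The usual argument for maximizing an estimate with error $\epsilon$ gives regret $2\epsilon$. To remove the factor two, we form a short list of candidates. Each candidate is chosen under the hypothesis that all earlier candidates were overestimated because of bias. By the perceptron argument of Novikoff (1962), this hypothesis can hold only a bounded number of times. A small second sample then selects from the list.

Fix $\eta\in(0,1/4]$ and an integer $J$ with $2^{-J}\le\eta$. For $j\ge J$, let $\pi_jx$ be a point nearest to $x$ in a $2^{-j}$-net from Assumption 3. Define weights, a bias vector and a noise penalty by
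$$a_x=a(\phi_{\pi_Jx})+\sum_{j\ge J}a(\phi_{\pi_{j+1}x}-\phi_{\pi_jx}),\qquad b_x=\phi_x-\sum_i(a_x)_i\phi_{x_i},\qquad p_x=\beta\|a(\phi_{\pi_Jx})\|.$$
Let $\mathcal X_0$ be a finite $(\eta\epsilon/B)$-net for $\|\phi_x-\phi_{x'}\|$. Its size does not enter the regret bound.

**Algorithm 1 (Shortlist).** The inputs are two fixed designs $X_N$ and $X'_{N'}$.

1. Evaluate both designs to obtain $Y_N$ and $Y'_{N'}$. Set $f_1=0$ and $K=\lceil4/\eta^2\rceil$.
2. For $j=1,\dots,K$, set
$$z_j\in\arg\max_{x\in\mathcal X_0}\big\{a_x^\top Y_N-p_x+\langle b_x,f_j\rangle\big\},\qquad f_{j+1}=f_j-\frac{\eta B^2}{4\epsilon}\,b_{z_j}.$$
3. Estimate each $f(z_j)$ from $Y'_{N'}$, using Proposition 1 at accuracy $\eta\epsilon$. Return a candidate with the largest estimate.

Both designs are chosen before any observation, so the algorithm is non-adaptive.

### 4.2 Regret Analysis

**Theorem 2.** Under Assumptions 1–3, as $\epsilon\to0$, there are fixed designs with a total of
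$$(2+o(1))\,R^2\epsilon^{-2}D_\epsilon\log M_\epsilon$$
points, and choices of $\eta$, for which the regret $r$ of Algorithm 1 satisfies $\sup_f\mathbb E(r-\epsilon)_+=o(\epsilon)$.

Thus the regret is at most $(1+o(1))\epsilon$, both in expectation and with probability tending to one. Light-tailed noise costs nothing to first order.

Let $r_N^*$ be the infimum of $\sup_{\|f\|\le B}\mathbb E r_N$ over fixed-design algorithms, under $\mathcal N(0,R^2)$ noise.

**Corollary 1.** Let $\epsilon_N=\inf\{\epsilon:T(\epsilon)\le N\}$. If $H_k$ is infinite-dimensional, then $r_N^*\ge(1-o(1))\epsilon_N$. If Assumption 3 holds with $\log M_\epsilon\sim\log D_\epsilon$, then $r_N^*\sim\epsilon_N$.

Both results are proved in Appendix C.

## 5 Maximum Variance Reduction with SE and Matérn Kernels

In this section, $\mathcal X=[0,1]^d$.

### 5.1 The Posterior Variance of MVR

**Theorem 3.** The following hold for MVR, however ties are broken.

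1. For the Matérn-$\nu$ kernel, suppose $\tau=N/\lambda^2\to\infty$ while $\lambda\ge\lambda_0>0$. Then $s_N\sim c\,\tau^{\alpha-1}$, and no design of $N$ points has a smaller maximal posterior variance to first order. Moreover, $\gamma_N\sim c\,\tau^\alpha/(2\alpha)$.
2. For the SE kernel and fixed $\lambda>0$,
$$s_N\sim\frac{\lambda^2}{d!\,N}\Big(\frac{\log N}{\log\log N}\Big)^d.$$

The proof, in Appendix D, shows that the information gain of MVR is close enough to the maximum to determine its increments.

### 5.2 Exact Sample Complexity

Let $N_\epsilon=\min\{N:r_N^*\le\epsilon\}$, and write $\ell=\log(1/\epsilon)$.

**Corollary 2.** For both kernels, Assumption 3 holds with $M_\epsilon=O(D_\epsilon)$, and $N_\epsilon\sim T(\epsilon)$. Table 1 gives the values. Under Assumption 2, Algorithm 1 attains this sample size with both designs generated by MVR. For the SE kernel, any fixed $\lambda$ works. For the Matérn kernel, a run of length $N$ at accuracy $\epsilon$ uses
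$$\lambda^2=N/\tau_\epsilon,\qquad \tau_\epsilon=\Big(\frac{cB^2}{\alpha\epsilon^2}\Big)^{1/(1-\alpha)}.$$

**Table 1.** First-order asymptotics, with $\alpha$ and $c$ from (2). The last two rows are the upper bounds of Vakili et al. (2021).

| | Matérn-$\nu$ | SE |
|---|---|---|
| $D_\epsilon\sim$ | $\dfrac{c}{1-\alpha}\Big(\dfrac{cB^2}{\alpha\epsilon^2}\Big)^{d/(2\nu)}$ | $\dfrac1{d!}\Big(\dfrac{2\ell}{\log\ell}\Big)^d$ |
| $N_\epsilon\sim$ | $\dfrac{2dcR^2}{\nu(1-\alpha)}\Big(\dfrac{cB^2}{\alpha}\Big)^{d/(2\nu)}\dfrac{\ell}{\epsilon^{2+d/\nu}}$ | $\dfrac{2^{d+1}R^2}{(d-1)!}\,\dfrac{\ell^d}{\epsilon^2(\log\ell)^{d-1}}$ |
| Earlier, sub-Gaussian | $O(\epsilon^{-2-d/\nu}\ell^{2+d/(2\nu)})$ | $O(\epsilon^{-2}\ell^{d+2})$ |
| Earlier, light-tailed | $O(\epsilon^{-2-d/\nu}\ell^{3+d/\nu})$ | $O(\epsilon^{-2}\ell^{d+3})$ |

The proof is in Appendix E. Inserting the information gain bounds of Janz et al. (2026) into the earlier analysis improves the sub-Gaussian row to $O(\epsilon^{-2-d/\nu}\ell^{1+d/(2\nu)})$ and $O(\epsilon^{-2}\ell^{d+2}/(\log\ell)^d)$. Both still exceed $N_\epsilon$ by an unbounded factor.

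## 6 Discussion

For the Matérn and SE kernels, Table 1 is the limit of any improvement to MVR that keeps the design fixed. Further gains can come from adaptivity. For Matérn kernels with $\nu<2$, the cumulative regret upper bound of Ma and Scarlett (2026) gives an adaptive sample complexity of $O(\epsilon^{-2-d/\nu})$, by recommending a uniformly chosen past query. Non-adaptivity therefore costs a factor of order $\log(1/\epsilon)$ in this range.

Our upper bound uses the points of MVR with a new recommendation rule. We have not determined whether maximizing the posterior mean attains the same constant. For randomized designs, the threshold is exact when the success probability must tend to one, but our results determine expected regret only up to a constant factor. Finally, the asymptotics may set in slowly, especially for the SE kernel.

## Appendix A: Proof of Theorem 1

We first record the properties of $D_\epsilon$. An RKHS ball is equicontinuous and weakly compact, so $\mathcal P_\epsilon$ is compact in $C(\mathcal X)$. It contains $\phi_x/k(x,x)$ when $x$ maximizes $k(x,x)$. A measure with full support has $D_\epsilon(\rho)<\infty$. Monotonicity holds because $\mathcal P_\epsilon$ grows as $\epsilon$ decreases.

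**Lemma 1.** If $\|g\|\le(B/\epsilon)\|g\|_\infty$ on an $n$-dimensional subspace of $H_k$, then $D_\epsilon\ge n$.

*Proof.* Fix $\rho$. If a nonzero member of the subspace vanishes $\rho$-almost everywhere, then $D_\epsilon(\rho)=\infty$. Otherwise, take an $L^2(\rho)$-orthonormal basis $u_1,\dots,u_n$. Some $x$ has $\sum_iu_i(x)^2\ge n$. The function $g=\sum_iu_i(x)u_i$ satisfies $\|g\|_\infty^2\ge n\int g^2d\rho$, and one of $\pm g/\|g\|_\infty$ lies in $\mathcal P_\epsilon$. ∎

Every finite-dimensional subspace satisfies the hypothesis for small $\epsilon$. Hence $D_\epsilon\to\infty$ when $H_k$ is infinite-dimensional.

We now prove the theorem. Write $D=D_\epsilon$. The payoff $g(x)^2$ is continuous on the compact set $\mathcal P_\epsilon\times\mathcal X$. By the minimax theorem, both players have optimal mixed strategies. In particular, there is a random $g\in\mathcal P_\epsilon$ with
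$$\mathbb E g(x)^2\le1/D\qquad\text{for all }x\in\mathcal X.\tag{5}$$

Draw $g$ independently of the algorithm's randomness. Let $P$ be the joint law of all variables when $f=\epsilon g$. Let $Q$ be their law when $g$ is drawn in the same way but the observations are pure noise. Define
$$m^2=\frac{\epsilon^2}{R^2}\sum_{i=1}^Ng(x_i)^2,\qquad \mathcal E=\{m^2\le2(1-\eta)^2\log D\},\qquad \mathcal S=\{g(\hat x)>\eta\}.$$
The design is independent of $g$, so (5) gives $\mathbb E m^2\le2(1-\eta)^3\log D$. Markov's inequality yields $P(\mathcal E)\ge\eta$. Under $Q$, the recommendation is also independent of $g$, so $Q(\mathcal S)\le1/(\eta^2D)$.

The Gaussian likelihood ratio satisfies
$$\mathbb E_Q\big[(dP/dQ)^p\mid g,X_N\big]=e^{p(p-1)m^2/2}.$$
Hölder's inequality with $p=1/(1-\eta)$ therefore gives
$$P(\mathcal S\cap\mathcal E)\le\big(\mathbb E_Q[(dP/dQ)^p\mathbf 1_{\mathcal E}]\big)^{1/p}Q(\mathcal S)^\eta\le D^{\eta(1-\eta)}(\eta^2D)^{-\eta}\le3D^{-\eta^2}.$$
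The last step uses $\eta^{-2\eta}\le e^{2/e}<3$.

Outside $\mathcal S$, the regret is at least $(1-\eta)\epsilon$. Since $P(\mathcal S^c)\ge\eta-3D^{-\eta^2}$, the first claim follows. For a fixed design, $\mathcal E$ depends only on $g$. Conditioning on it gives another prior over admissible functions, under which $\mathcal S$ has probability at most $3\eta^{-1}D^{-\eta^2}$. This proves the second claim. ∎

## Appendix B: Proof of Proposition 1

Let $\mathcal K=\{u\in H_k:\|u\|\le B,\ \|u(X_N)\|\le\beta\}$. Suppose $u\in\mathcal K$ has $\|u\|_\infty>\epsilon$. Then one of $\pm u/\|u\|_\infty$ lies in $\mathcal P_\epsilon$, which gives
$$\|u(X_N)\|^2\ge\|u\|_\infty^2N/D_\epsilon(X_N)>\beta^2.$$
This is a contradiction, so $\mathcal K\subset\epsilon\mathcal G_\epsilon$.

The objective defining $a(\psi)$ is continuous and coercive, so it has a minimizer. By the minimax theorem and weak compactness,
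$$\min_a\{B\|b\|+\beta\|a\|\}=\min_a\max_{\|u\|\le B,\ \|w\|\le\beta}\big\{\langle\psi,u\rangle+a^\top(w-u(X_N))\big\}=\max_{u\in\mathcal K}\langle\psi,u\rangle.$$
This proves (3).

If $a=0$, take $W=0$. Otherwise, let $u\in\mathcal K$ attain the last maximum. Equality holds in
$$\langle b,u\rangle+a^\top u(X_N)\le B\|b\|+\beta\|a\|,$$
which forces $u(X_N)=\beta a/\|a\|$. Thus $2LW=R^{-2}\sum_iu(x_i)e_i$. Each coefficient has absolute value at most $\epsilon/R^2\le h_0$. Assumption 2 now gives $\mathbb E e^{\pm2LW}\le e^{\beta^2/(2R^2)}=e^L$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

We begin by converting an optimal measure into a design.

**Lemma 2.** If $N\to\infty$ and $D_\epsilon\log N/N\to0$, there are fixed designs with $D_\epsilon(X_N)\sim D_\epsilon$.

*Proof.* We use Theorem 3.1 of Rudelson and Vershynin (2007). It states that, for independent copies of a random vector with $\|y\|^2\le D$ and $\|\mathbb E\,y\otimes y\|_{\rm op}\le1$,
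$$\mathbb E\Big\|\frac1N\sum_iy_i\otimes y_i-\mathbb E\,y\otimes y\Big\|_{\rm op}\le\theta:=C\sqrt{D\log N/N},$$
provided $\theta<1$. The constant $C$ is absolute, so the result extends to separable Hilbert spaces by finite-rank projection.

Let $\rho$ attain $D=D_\epsilon$, and put $V=D\int\phi_x\otimes\phi_x\,d\rho+(\epsilon/B)^2I$. If $\|g\|_\infty=1$, then either $\|g\|>B/\epsilon$ or $D\int g^2d\rho\ge1$. Hence $\|g\|_\infty^2\le\langle g,Vg\rangle$ for all $g$, which means that $\|V^{-1/2}\phi_x\|\le1$ for all $x$.

Apply the cited theorem to $y=\sqrt D\,V^{-1/2}\phi_x$ with $x$ drawn from $\rho$. Some realization has deviation at most $\theta$. For it, every $g\in\mathcal P_\epsilon$ satisfies
$$\frac DN\sum_ig(x_i)^2\ge D\int g^2d\rho-\theta\langle g,Vg\rangle\ge(1-\theta)D\int g^2d\rho-\theta\ge1-2\theta.\qquad∎$$

**Proof of Theorem 2.** Fix $\eta$ and $J$, let $\epsilon\to0$, and write $M=M_\epsilon$. Take
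$$N=\lceil2(1+\eta)R^2\epsilon^{-2}D_\epsilon\log M\rceil,\qquad N'=\lceil\eta N\rceil.$$
Assumption 3 gives $\log D_\epsilon=O(\log(1/\epsilon))$ and $D_{\eta\epsilon}=O(D_\epsilon)$. Lemma 2 therefore provides designs with
$$D_\epsilon(X_N)\sim D_\epsilon,\qquad D_{\eta\epsilon}(X'_{N'})\sim D_{\eta\epsilon}.\tag{6}$$
We use no other property of the designs. By (6), eventually $L\ge\log M\to\infty$. The parameter $\beta'$ of the second design also tends to infinity.

*The bias.* The increment at level $j$ has $|\phi_{\pi_{j+1}x}-\phi_{\pi_jx}|_\epsilon\le3\cdot2^{-j-1}$. These bounds sum to at most $3\eta$. Since $\mathcal G_\epsilon$ contains a ball of $H_k$, we have $\phi_{\pi_jx}\to\phi_x$ in $H_k$. By (3), the series defining $a_x$ converges absolutely, and $b_x$ is the sum of the corresponding residuals. Therefore
$$B\|b_x\|+p_x\le(1+3\eta)\epsilon\le2\epsilon,\qquad \beta\|a_x\|\le2\epsilon.\tag{7}$$

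*The noise.* Let $\Xi=\max_{x\in\mathcal X_0}(a_x^\top E_N-p_x)_+$. For any $m$ variables satisfying (4),
$$\mathbb E\max_i(W_i-1)_+\le\frac{me^{-L}}{2L},\qquad \mathbb E\max_i(W_i)_+\le\frac{\log(1+me^L)}{2L}.$$
The first bound uses $y_+\le e^{2Ly}/(2L)$, and the second uses Jensen's inequality.

There are at most $M2^{\kappa J}$ base points $\pi_Jx$. After subtraction of $p_x$, a base point contributes $p_x(W-1)\le\epsilon(W-1)_+$. At level $j$ there are at most $M^22^{\kappa(2j+1)}$ increments, each contributing at most $3\cdot2^{-j-1}\epsilon W_+$. Using $L\ge\log M$, we obtain
$$\frac{\mathbb E\Xi}{\epsilon}\le\frac{2^{\kappa J}}{2L}+\sum_{j\ge J}3\cdot2^{-j-1}\Big(\frac32+\frac{1+\kappa(2j+1)}{2L}\Big)\le5\eta+o(1).\tag{8}$$

*The shortlist.* The score maximized in round $j$ equals
$$U_j(x)=f(x)+\langle b_x,f_j-f\rangle+a_x^\top E_N-p_x.$$
If $\langle b_{z_j},f_j-f\rangle>\eta\epsilon$, then (7) and the update rule give
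$$\|f_{j+1}-f\|^2<\|f_j-f\|^2-\frac{\eta^2B^2}{2}+\frac{\eta^2B^2}{4}.$$
Since $\|f_1-f\|\le B$, this cannot happen in all $K$ rounds. In the first round $j$ in which it does not happen,
$$\langle b_{z_j},f_j-f\rangle\le\eta\epsilon,\qquad\|f_j-f\|\le B.$$
Choose a deterministic $x_0\in\mathcal X_0$ with $f(x_0)\ge\max f-\eta\epsilon$. Then
$$\begin{aligned}f(z_j)&\ge U_j(z_j)-\eta\epsilon-\Xi\ \ge\ U_j(x_0)-\eta\epsilon-\Xi\\&\ge f(x_0)-(B\|b_{x_0}\|+p_{x_0})-|a_{x_0}^\top E_N|-\eta\epsilon-\Xi\\&\ge\max f-(1+5\eta)\epsilon-|a_{x_0}^\top E_N|-\Xi.\end{aligned}\tag{9}$$
Assumption 2 implies that the noise has mean zero and variance at most $R^2$. Hence $\mathbb E|a_{x_0}^\top E_N|\le2R\epsilon/\beta=o(\epsilon)$.

*The final choice.* The list is independent of the second sample. Given the list, (3) shows that each of the $K$ estimates has bias at most $\eta\epsilon$ and standard deviation at most $R\eta\epsilon/\beta'$. The loss relative to the best candidate is at most twice the largest estimation error. Its expectation is therefore at most
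$$2\eta\epsilon+2KR\eta\epsilon/\beta'=(2\eta+o(1))\epsilon.$$

Together with (8) and (9), this gives $\mathbb E(r-\epsilon)_+\le(12\eta+o(1))\epsilon$, uniformly in $f$. The total number of evaluations is $(2(1+\eta)^2+o(1))R^2\epsilon^{-2}D_\epsilon\log M$. Letting $\eta\to0$ sufficiently slowly completes the proof. ∎

**Proof of Corollary 1.** We have $\epsilon_N\to0$, and $\epsilon^2T(\epsilon)$ is nonincreasing in $\epsilon$. Hence $T(\theta\epsilon_N)\ge N/\theta^2$ for $\theta<1$, and $T(\theta\epsilon_N)\le N/\theta^2$ for $\theta>1$.

Theorem 1 with $\epsilon=(1-\eta)^{3/2}\epsilon_N$ gives $\liminf r_N^*/\epsilon_N\ge(1-\eta)^{5/2}$. Under the additional hypothesis, Theorem 2 with $\epsilon=\theta\epsilon_N$ and $\theta>1$ eventually uses at most $N$ evaluations. Thus $\limsup r_N^*/\epsilon_N\le\theta$. Let $\eta\to0$ and $\theta\to1$. ∎

## Appendix D: Proof of Theorem 3

We work in the RKHS on $\mathbb R^d$, which leaves posterior variances unchanged. For a finite measure $\xi$, define
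$$A_\xi=\int\phi_x\otimes\phi_x\,d\xi,\qquad\sigma_\xi^2(x)=\langle\phi_x,(I+A_\xi)^{-1}\phi_x\rangle,$$
$$\Lambda(\xi)=\log\det(I+A_\xi),\qquad d_{\rm eff}(\xi)=\operatorname{tr}\big(A_\xi(I+A_\xi)^{-1}\big)=\int\sigma_\xi^2\,d\xi.$$
Cauchy–Schwarz and the concavity of the log-determinant give, respectively,
$$g(x)^2\le\sigma_\xi^2(x)\Big(\|g\|^2+\int g^2d\xi\Big),\tag{10}$$
$$\Lambda(\xi)\le\Lambda(\xi')+\int\sigma_{\xi'}^2\,d\xi-d_{\rm eff}(\xi').\tag{11}$$
Inequality (11) is the classical tool of optimal design (Kiefer and Wolfowitz, 1960; Wynn, 1970).

Let $F(\tau)$ be the supremum of $\Lambda$ over measures on $\mathcal X$ of mass at most $\tau$. For MVR, put $\xi_t=\lambda^{-2}\sum_{i\le t}\delta_{x_i}$ and $\Lambda_t=\Lambda(\xi_t)$. Then $\sigma_{\xi_t}=\sigma_t$ and $\Lambda_{t+1}-\Lambda_t=\log(1+s_t/\lambda^2)$. Since $s_t$ is nonincreasing,
$$(N-t)\log(1+s_N/\lambda^2)\le F(N/\lambda^2)-\Lambda_t\qquad(0\le t<N).\tag{12}$$

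### D.1 The Matérn Kernel

*A lower bound for every design.* Let $G_\tau$ have Fourier transform $S/(1+\tau S)$, and put $v(\tau)=G_\tau(0)$. The formula $\|g\|^2=\int|\hat g|^2/S$ gives
$$\|G_\tau\|^2+\tau\|G_\tau\|_{L^2}^2=v(\tau).$$
The volume of $\{S>u\}$ is at most $V_d(c_0/u)^\alpha$, and is asymptotic to it as $u\to0$. Also,
$$\int_0^\infty\frac{y^{-\alpha}dy}{(1+y)^2}=\frac{\pi\alpha}{\sin\pi\alpha},\qquad\int_0^\infty\frac{2y^{1-\alpha}dy}{(1+y)^3}=(1-\alpha)\frac{\pi\alpha}{\sin\pi\alpha}.$$
Integrating over level sets and using dominated convergence, we obtain
$$v(\tau)\sim c\tau^{\alpha-1},\qquad\tau\|G_\tau\|_{L^2}^2\sim(1-\alpha)v(\tau),\qquad\|G_\tau\|^2\sim\alpha v(\tau).\tag{13}$$

If $\xi$ has mass $\tau$, averaging over $z\in[0,1]^d$ gives a point $z$ with $\int G_\tau(x-z)^2d\xi(x)\le\tau\|G_\tau\|_{L^2}^2$. Applying (10) to this translate yields
$$\max_{z\in\mathcal X}\sigma_\xi^2(z)\ge v(\tau).\tag{14}$$
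Since $v$ decreases and $\log(1+y)\ge y/(1+y)$, it follows that, as $t/\lambda^2\to\infty$,
$$\Lambda_t\ge\int_0^{t/\lambda^2}\frac{v(u)\,du}{1+v(u)/\lambda_0^2}\sim\frac c\alpha\Big(\frac t{\lambda^2}\Big)^\alpha.\tag{15}$$

*An upper bound on the information gain.* We use Widom's (1963) theorem, which Seeger et al. (2008) applied to information gain under random sampling. For the Matérn integral operator on $L^2(Q)$, where $Q$ is a cube, it states that the eigenvalues $\mu_j$ satisfy
$$\#\{j:\mu_j>u\}\sim|Q|V_d(c_0/u)^\alpha\qquad(u\to0).$$
Let $\xi_Q$ be $\tau$ times Lebesgue measure on $Q$. The same integration over level sets gives
$$d_{\rm eff}(\xi_Q)\sim|Q|c\tau^\alpha,\qquad\Lambda(\xi_Q)\sim|Q|c\tau^\alpha/\alpha.$$

Take $Q=[-\eta,1+\eta]^d$ and $Q_0=[0,\eta]^d$. For $x\in\mathcal X$ and $z\in Q_0$, the cube $x-z+Q_0$ lies in $Q$. Monotonicity and translation invariance give $\sigma_{\xi_Q}^2(x)\le\sigma_{\xi_{Q_0}}^2(z)$. Averaging over $z$,
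$$\tau\max_{x\in\mathcal X}\sigma_{\xi_Q}^2(x)\le d_{\rm eff}(\xi_{Q_0})/|Q_0|\sim c\tau^\alpha.$$
Since $|Q|>1$, this is eventually smaller than $d_{\rm eff}(\xi_Q)$. Inequality (11) with $\xi'=\xi_Q$ then gives $F(\tau)\le\Lambda(\xi_Q)$. Letting $\eta\to0$, we conclude that $F(\tau)\le(1+o(1))c\tau^\alpha/\alpha$.

*Conclusion.* The claim about $\gamma_N$ follows from (15) and $\Lambda_N\le2\gamma_N\le F(\tau)$. Next, (12) and (15) with $t=\lfloor(1-\eta)N\rfloor$ give
$$\frac{s_N}{1+s_N/\lambda_0^2}\le c\tau^{\alpha-1}\Big(\frac{1-(1-\eta)^\alpha}{\alpha\eta}+o(1)\Big).$$
Thus $s_N\to0$, and letting $\eta\to0$ gives $s_N\le(1+o(1))c\tau^{\alpha-1}$. Inequality (14) is the matching lower bound for every design. ∎

### D.2 The SE Kernel

The RKHS consists of the functions
$$g(x)=e^{-\|x\|^2/2l^2}\sum_mg_mx^m,\qquad\|g\|^2=\sum_mm!\,l^{2|m|}g_m^2<\infty,$$
where $m$ ranges over multi-indices (Steinwart et al., 2006). Let $H^{(p)}$ be the subspace with $|m|\le p$, of dimension $\binom{p+d}d$. For a constant $C=C(d,l)$, with uniform norms taken on $\mathcal X$,
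$$\|g\|\le C^{p+1}\sqrt{p!}\,\|g\|_\infty\qquad(g\in H^{(p)}),\tag{16}$$
$$\|g\|_\infty+\|\nabla g\|_\infty\le C^{p+1}\|g\|/\sqrt{p!}\qquad(g\perp H^{(p)}).\tag{17}$$
For (16), expansion in tensor Chebyshev polynomials bounds the coefficients of a degree-$p$ polynomial by $C^{p+1}$ times its uniform norm, and $m!\le p!$. For (17), use Cauchy–Schwarz and $\sum_{|m|=j}1/m!=d^j/j!$.

Put $p(y)=\log y/\log\log y$ and $n(y)=p(y)^d/d!$. For fixed $\theta>0$ and $p=\lfloor\theta p(y)\rfloor$, Stirling's formula gives
$$p!=y^{\theta+o(1)},\qquad C^p=y^{o(1)},\qquad\dim H^{(p)}\sim\theta^dn(y).\tag{18}$$
Write $n=n(N)$, $F_t=F(t/\lambda^2)$ and $q_t=s_t/\lambda^2$.

*The largest effective dimension.* Let $P$ be the supremum of $d_{\rm eff}$ over measures on $\mathcal X$ of mass at most $N/\lambda^2$. As in Janz et al. (2026), split the trace over $H^{(p)}$ and its complement, using $A(I+A)^{-1}\preceq I$ on the first and $A(I+A)^{-1}\preceq A$ on the second. By (17),
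$$P\le\dim H^{(p)}+N\lambda^{-2}C^{2p+2}/p!.$$
Using (18) with $y=N$ and $\theta\downarrow1$, we get $P\le(1+o(1))n$.

Inequality (11) with $\xi'=t\xi/(t+1)$ gives
$$F_{t+1}\le F_t+P/t\qquad(1\le t<N).\tag{19}$$
Since $F_1\le\lambda^{-2}$, we have $F_N=O(n\log N)$. Also, $t\log(1+q_t)\le\Lambda_t\le F_N$. Therefore $q_t\le N^{-1+o(1)}$, uniformly for $t_0\le t\le N$, where $t_0=\lceil N/\log^2N\rceil$.

*The effective dimension of MVR.* Fix $\theta<1$ and $p=\lfloor\theta p(N)\rfloor$. For $t_0\le t\le N$ and $g\in H^{(p)}$, (10) and (16) give
$$\|g\|^2\le N^{\theta-1+o(1)}\langle g,(I+A_{\xi_t})g\rangle.$$
By the min–max principle, the largest $\dim H^{(p)}$ eigenvalues of $A_{\xi_t}$ tend to infinity uniformly. Letting $\theta\uparrow1$ gives $d_{\rm eff}(\xi_t)\ge(1-o(1))n$, uniformly in this range of $t$. In particular, $Nq_N\ge d_{\rm eff}(\xi_N)\ge(1-o(1))n$.

*The deficit in information gain.* Let $\Delta_t=F_t-\Lambda_t$. By (11), $\Delta_t\le tq_t-d_{\rm eff}(\xi_t)$. Combining this with (19), for $t_0\le t<N$,
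$$\begin{aligned}(t+1)\Delta_{t+1}-t\Delta_t&\le tq_t-d_{\rm eff}(\xi_t)+(1+1/t)P-(t+1)\log(1+q_t)\\&\le(1+1/t)P-d_{\rm eff}(\xi_t)+tq_t^2/2\ \le\ o(n).\end{aligned}$$
Summing gives $t\Delta_t\le t_0F_N+o(Nn)=o(Nn)$. For $t=\lfloor(1-\eta)N\rfloor$, (12) and (19) now yield
$$\log(1+q_N)\le\frac Pt+\frac{\Delta_t}{N-t}\le\Big(\frac1{1-\eta}+o(1)\Big)\frac nN.$$
Letting $\eta\to0$ proves $q_N\sim n/N$. ∎

## Appendix E: Proof of Corollary 2

Apply (10) at the maximizer of $g\in\mathcal P_\epsilon$. With $\tau=N/\lambda^2$, we obtain
$$D_\epsilon\le D_\epsilon(X_N)\le\frac{\tau s_N}{1-B^2s_N/\epsilon^2},\tag{20}$$
whenever the denominator is positive.

*The value of $D_\epsilon$ for the Matérn kernel.* Run MVR with any $N\ge\tau_\epsilon$ and $\lambda^2=N/\tau_\epsilon$. By Theorem 3, $B^2s_N/\epsilon^2\to\alpha$. The right-hand side of (20) is therefore asymptotic to $c\tau_\epsilon^\alpha/(1-\alpha)$.

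For the converse, take $\tau=(1-\eta)\tau_\epsilon$ and $g_z=G_\tau(\cdot-z)/v(\tau)$ for $z\in\mathcal X$. The Fourier transform of $G_\tau$ is nonnegative, so $\|g_z\|_\infty=g_z(z)=1$. By (13),
$$\|g_z\|^2\sim(1-\eta)^{1-\alpha}B^2/\epsilon^2.$$
Hence the restriction of $g_z$ lies in $\mathcal P_\epsilon$ for small $\epsilon$. Averaging over $z$ shows that every $\rho$ satisfies
$$D_\epsilon(\rho)\ge v(\tau)^2/\|G_\tau\|_{L^2}^2\sim c\tau^\alpha/(1-\alpha).$$
Letting $\eta\to0$ proves $D_\epsilon(X_N)\sim D_\epsilon\sim c\tau_\epsilon^\alpha/(1-\alpha)$, which is the entry in Table 1.

*The value of $D_\epsilon$ for the SE kernel.* Lemma 1, (16) and (18), with $y=\epsilon^{-2}$ and $\theta\uparrow1$, give $D_\epsilon\ge(1-o(1))n(\epsilon^{-2})$. Now run MVR with fixed $\lambda$ and any $N=\epsilon^{-2+o(1)}$ such that $N\epsilon^2/n(\epsilon^{-2})\to\infty$. Theorem 3 gives $s_N=o(\epsilon^2)$ and $\tau s_N\sim n(\epsilon^{-2})$. By (20), $D_\epsilon(X_N)\sim D_\epsilon\sim n(\epsilon^{-2})$.

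These formulas imply the first part of Assumption 3 for both kernels. We next verify the second part. Constants $C$ below do not depend on $\epsilon$ or $t$.

*Covering for the Matérn kernel.* Extend $g\in\mathcal G_\epsilon$ to $\mathbb R^d$ without increasing its RKHS norm. Put $h=\epsilon^{1/\nu}$, and split $g=g_{\rm lo}+g_{\rm hi}$ at frequency $1/h$. Cauchy–Schwarz and $S(w)\le c_0\|w\|^{-2\nu-d}$ give
$$\int_{\|w\|>1/h}\|w\|^{s}|\hat g|\le Ch^{-s}\quad(0\le s<\nu),\qquad\int_{\|w\|\le1/h}\|w\|^m|\hat g|\le Ch^{-m}\quad(m>\nu).$$
Fix $s=\min(\nu,1)/2$ and an integer $m>\max(\nu,1)$. Then $g_{\rm hi}$ is bounded by $C$ and is $s$-Hölder with constant $Ch^{-s}$. It follows that $|g_{\rm lo}|\le C$ on $\mathcal X$. Its partial derivatives of order $m$ are bounded by $Ch^{-m}$.

On an interval of length $h$, Taylor's formula gives the Landau–Kolmogorov inequality
$$\|u'\|_\infty\le C\big(h^{-1}\|u\|_\infty+h^{m-1}\|u^{(m)}\|_\infty\big).$$
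Applying it along axis-parallel segments of the cube gives $\|\nabla g_{\rm lo}\|_\infty\le C/h$ on $\mathcal X$. Therefore
$$|\phi_x-\phi_{x'}|_\epsilon\le C(\|x-x'\|/h)^s\qquad\text{for }\|x-x'\|\le h.$$
A uniform grid provides a $t$-net of size at most $Ch^{-d}t^{-d/s}$, and $h^{-d}=O(D_\epsilon)$.

*Covering for the SE kernel.* Take $p=\lfloor2p(\epsilon^{-2})\rfloor$. By (17) and (18), the component of $g\in\mathcal G_\epsilon$ orthogonal to $H^{(p)}$ is bounded by one, together with its gradient, for small $\epsilon$. The other component is $e^{-\|x\|^2/2l^2}$ times a polynomial of degree at most $p$ that is bounded by $C$ on $\mathcal X$.

Substitute $x_i=(1+\cos\vartheta_i)/2$. Bernstein's inequality for trigonometric polynomials shows that $g$ is $Cp$-Lipschitz in $\vartheta$. A uniform grid in $\vartheta$ gives a $t$-net of size at most $Cp^dt^{-d}$, and $p^d=O(D_\epsilon)$.

*Conclusion.* Assumption 3 holds with $M_\epsilon=O(D_\epsilon)$, so Corollary 1 gives $r_N^*\sim\epsilon_N$. The formulas for $D_\epsilon$ show that $T$ is regularly varying with negative index. Hence $N_\epsilon\sim T(\epsilon)$. Substituting $\log D_\epsilon\sim(d/\nu)\ell$ for the Matérn kernel and $\log D_\epsilon\sim d\log\ell$ for the SE kernel gives Table 1.

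Finally, for fixed $\eta$, the sample sizes $N$ and $N'$ in Appendix C are of the order of $T(\epsilon)$ and $T(\eta\epsilon)$. They satisfy the conditions on the MVR runs above, at accuracies $\epsilon$ and $\eta\epsilon$ respectively. Those runs therefore satisfy (6), and the proof of Theorem 2 applies to them. ∎
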